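# Limits of log-concavity for walk counts: How underreaching forces growth

Claude

*Autonomous unpublished manuscript*

## Abstract

For a symmetric nonnegative matrix $S$ and nonnegative unit vectors $u,v$, the numbers $m_t=\langle v,S^tu\rangle$ count weighted walks. Sağlam proved in 2018 that if $m_{t-2}m_{t+2}$ is much smaller than $m_t^2$, then $m_{t+2}$ exceeds $m_t^{1+2/t}$ by a factor $t^{1-\epsilon}$. The sharp form of this inequality was left open. We prove that, uniformly in $S,u,v$ as $t\to\infty$,

$$\frac{m_{t+2}}{m_t^{1+2/t}}\ \ge\ (1-o(1))\,G\!\left(t\Big(1-\frac{m_{t-2}m_{t+2}}{m_t^2}\Big)\right),\qquad G(4\sinh^2\theta)=e^{2\theta\tanh\theta}.$$

The walk on the integers shows that $G$ is optimal at every point. In particular, $t^{1-\epsilon}$ improves to $(1-\epsilon)t$, but not to $t$. We also obtain an explicit bound for every $t\ge2$, and a sharp bound on earlier and later counts in terms of $m_t$ and $m_{t+2}$. The proofs use quantities resembling the path-pair scores that Rubin, Loomba and Jones introduced for message passing neural networks.

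## Main

Inequalities between numbers of walks are used in extremal graph theory and communication complexity. Their model is a moment sequence, which is log-convex. Walk counts need not be log-convex, and the simplest obstruction is *underreaching*: if the target is $t$ steps from the source, then $m_{t-2}=0$ while $m_t>0$.

Two ratios describe the sequence near $t$:

$$\Gamma_t:=\frac{m_{t+2}}{m_t^{1+2/t}},\qquad \Delta_t:=\frac{m_{t-2}m_{t+2}}{m_t^2}.$$

We call $\Gamma_t$ the *growth* and $1-\Delta_t$ the *defect* of log-convexity. Sağlam [4, Theorem 1.3] proved $\Gamma_t\ge1$, answering questions of Blakley and Dixon [2] and of Erdős and Simonovits [3]. He also proved [4, Theorem 1.4] that for each $\epsilon>0$ there is a $\delta>0$ such that

$$\Delta_t<\delta\quad\Longrightarrow\quad\Gamma_t\ge t^{1-\epsilon}.\tag{1}$$

From this he deduced the $\Omega(k\log k)$ lower bounds for $k$-Hamming distance and for testing $k$-linearity.

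Sağlam noted that (1) is tight except for the loss of $\epsilon$ and the value of $\delta$, and left this gap open. The implication also says nothing about small defects. Later work gave another proof of the Erdős–Simonovits conjecture [5] and further walk inequalities [6, 7], but we know of no improvement to (1). We answer the following question:

> *How much growth does a given defect of log-convexity force?*

Our proofs use quantities resembling those of Rubin, Loomba and Jones [1]. They resolve a global multi-hop quantity into node-level scores that count *pairs* of walks, and use these scores to compare signal with noise. The total score depends only on the sum of the two walk lengths. We couple similar scores along edges, which leads to three contributions.

1. **Linear growth.** For every $t\ge2$, the growth is at least a constant times $t$ times the defect.
2. **The optimal trade-off.** We find the exact asymptotic relation between these quantities, with the walk on the integers as the extremal example.
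3. **Comparison across lengths.** The values $m_t$ and $m_{t+2}$ give sharp lower bounds on both later and earlier counts.

| Result | Hypothesis | Lower bound on $\Gamma_t$ |
|---|---|---|
| Sağlam [4, Theorem 1.3] | none | $1$ |
| Sağlam [4, Theorem 1.4] | $\Delta_t<\delta(\epsilon)$ | $t^{1-\epsilon}$ |
| Theorem 1 | none | $t(1-\Delta_t)/(4e)$ |
| Theorem 2 | $t\to\infty$ | $(1-o(1))\,G(t(1-\Delta_t))$ |

### Problem setup

Let $\Omega$ be a finite set of nodes, $S$ a symmetric nonnegative matrix on $\Omega$, and $u,v$ nonnegative vectors of Euclidean norm one. Whenever we write $\Gamma_t$ or $\Delta_t$, we assume $t\ge2$ and $m_t>0$. The inequalities extend to countable $\Omega$ by truncation, provided the counts are finite.

**The walk on the integers.** Let $S$ be the adjacency matrix of a sufficiently long interval of $\mathbb Z$. Let $u$ and $v$ be the point masses at $0$ and $t-2b$, for an integer $0\le b\le t/2$. Then

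$$m_{t-2}=\binom{t-2}{b-1},\qquad m_t=\binom tb,\qquad m_{t+2}=\binom{t+2}{b+1}.\tag{2}$$

**The trade-off function.** Define $G(4\sinh^2\theta):=e^{2\theta\tanh\theta}$ for $\theta\ge0$, and $G(\zeta):=1$ for $\zeta<0$. Then $G(\zeta)=1+\zeta/2+O(\zeta^2)$ as $\zeta\downarrow0$, and $G(\zeta)\sim\zeta$ as $\zeta\to\infty$.

## Results

### A defect of log-convexity forces growth linear in the walk length

**Theorem 1 (Linear growth).** *For all $S,u,v$ and $t\ge2$,*

$$\Gamma_t\ \ge\ \frac{t\,(1-\Delta_t)}{4e}.$$

This removes $\epsilon$ from the exponent in (1) and allows every $\delta<1$. It also shows that growth $o(t)$ forces log-convexity up to a factor $1-o(1)$.

### The walk on the integers gives the optimal trade-off

**Theorem 2 (Optimal trade-off).** *As $t\to\infty$,*

$$\Gamma_t\ \ge\ (1-o(1))\,G\big(t(1-\Delta_t)\big),\tag{3}$$

*where the error term depends only on $t$. For the examples (2), the ratio $\Gamma_t/G(t(1-\Delta_t))$ tends to $1$ uniformly in $b$. Moreover, for each $\zeta\ge0$,*

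$$\lim_{t\to\infty}\ \inf\{\Gamma_t:\ t(1-\Delta_t)\ge\zeta\}=G(\zeta),$$

*where the infimum is over all $\Omega,S,u,v$.*

The examples cover every order of magnitude of the defect, from $1/t$ to $1$. For fixed $b$, they have $\Delta_t\to b/(b+1)$ and $\Gamma_t\sim t/(b+1)$. In this range the theorem gives the following form of (1).

**Corollary 1 (Sharp form of Sağlam's inequality).** *If $0<\delta<\epsilon<1$, then for all $t\ge t_0(\epsilon,\delta)$,*

$$\Delta_t<\delta\quad\Longrightarrow\quad\Gamma_t\ge(1-\epsilon)\,t.$$

*If $0\le2\epsilon<\delta<1$, this implication fails for all large $t$.*

### Two walk counts control both earlier and later counts

The inequality $\Gamma_t\ge1$ says that $m_\ell^{1/\ell}$ is nondecreasing along each parity class. Integrating (3) quantifies the increase, and also limits the decrease when we go backwards. Put $I(x):=\int_0^x\operatorname{artanh}s\,ds$.

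**Corollary 2 (Comparison across lengths).** *Consider a sequence of instances with $t\to\infty$ and $\Gamma_t\to e^{2\theta\tanh\theta}$, where $0\le\theta<\infty$. Put $c=\tanh\theta$. If $\ell\equiv t\pmod 2$ and $\ell/t\to\alpha\in(c,\infty)$, then*

$$m_\ell^{1/\ell}\ \ge\ (1-o(1))\,e^{I(c)-I(c/\alpha)}\,m_t^{1/t}.$$

*The walk on the integers attains this bound, and it has $m_\ell=0$ eventually if $\alpha<c$.*

## Discussion

The growth at one length determines an apparent distance $ct$ between source and target. To exponential order, the counts are at least those of a uniformly weighted line with that distance and the same $m_t$. The line is also the comparison object in Carne's upper bound for reversible chains [10]. Here it supplies lower bounds and controls second differences of $\log m_t$.

The factor $t$ and the threshold $\alpha=c$ come from the finite speed of a discrete walk. They do not arise in Sağlam's separate question about continuous time [4, Conjecture 6.1], where heat reaches every node of a connected graph at once.

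**Limitations and future work.** We give no rate for the error term in (3), and the constant $4e$ is not optimised. For small $\epsilon$, Corollary 1 determines the best $\delta$ only within a factor of two. A finer bound may hold when $\Delta_t$ converges to a number strictly between two consecutive values $b/(b+1)$.

## Methods

Both ratios are continuous in $(S,u,v)$ where $m_t>0$. In proving the lower bounds of Theorems 1 and 2, we therefore assume that all entries are positive. Operations on vectors are entrywise, and $x_+=\max(x,0)$.

### Coupling the path-pair scores

Put $a_k:=S^ku$. The product $a_j(y)a_k(y)$ counts pairs of walks of lengths $j$ and $k$ from the source to $y$. It is a one-class version of the class-bottlenecking score of [1], and its sum over $y$ depends only on $j+k$. The edge measure

$$\pi_k(x,y):=a_{k-1}(x)\,S_{xy}\,a_k(y)$$

couples two such scores: its marginals are $a_{k-1}(x)a_{k+1}(x)$ and $a_k(y)^2$. We write $\mathbb E[\,\cdot\mid x]$ and $\mathbb E[\,\cdot\mid y]$ for its conditional expectations.

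### Signal and noise at a node

Define

$$r_k:=\frac{a_k}{a_{k+2}},\qquad z_k:=r_k-r_{k-2},$$

$$n_k(y):=\frac1{a_k(y)}\sum_xS_{xy}\,a_{k+1}(x)\big(r_k(y)-r_{k-1}(x)\big)^2.$$

The *signal* $z_k$ records the defect at a single node, since $z_k/r_k=1-a_{k-2}a_{k+2}/a_k^2$. The *noise* $n_k\ge0$ measures how much the neighbours' ratios disagree. On an edge $(x,y)$ at step $k$, write

$$\xi:=r_{k-1}(x),\qquad d:=r_k(y)-\xi,\qquad d':=\xi-r_{k-2}(y).$$

Then

$$d+d'=z_k(y).\tag{4}$$

The increment $d$ contributes to the noise at $y$, and $d'$ contributes to the noise at $x$ one step earlier. So a positive signal forces noise, and Lemma 1 shows that noise is subtracted from the signal.

## Appendix A: Extended theorems

### Identities for the scores

**Lemma 1 (Coupling identities).** *Under $\pi_k$, with $k\ge1$:*

- *(a) $\mathbb E[d/\xi\mid y]=0$, $\ \mathbb E[d^2/\xi\mid y]=n_k(y)$ and $\mathbb E[\xi\mid y]=r_k(y)+n_k(y)$.*
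- *(b) If $k\ge3$, then $\mathbb E[z_{k-1}(x)\mid y]=z_k(y)+n_k(y)$.*
- *(c) If $k\ge2$, then $\mathbb E[d'\mid x]=0$ and $\mathbb E[d'^2\mid x]=\xi\,n_{k-1}(x)$.*
- *(d) For every function $f(x,y)$, $\ \sum_xa_{k-1}(x)^2\,\mathbb E[f\mid x]=\sum_ya_k(y)^2\,\mathbb E[\xi f\mid y]$.*

**Lemma 2 (Baseline bound).** *For $k\ge1$, $\ \sum a_k^2(r_k+n_k)^k\le1$.*

**Lemma 3 (From nodes to walk counts).** *If $F:\mathbb R\to[0,\infty)$ is convex and nondecreasing, then*

$$F\big(t(1-\Delta_t)\big)\le\Gamma_t\Big(\sum a_t^2\,\big[r_tF(tz_t/r_t)\big]^t\Big)^{1/t}.$$

**Interpretation.** Lemma 3 removes $v$ from the problem. It remains to bound a sum of scores, which Lemma 1 lets us do one step at a time. Taking $F\equiv1$ and using Lemma 2 recovers Sağlam's inequality $\Gamma_t\ge1$.

### Inequalities for the trade-off function

For $\zeta\ge0$ and $s\in[0,1]$, put $D:=1+s(1-s)\zeta$ and

$$g:=\int_0^1\frac{s}{D^2}\,ds,\qquad\kappa:=\int_0^1\frac{s^2}{D^2}\,ds,\qquad\mu:=g-\kappa,\qquad\lambda:=\frac{\kappa}{2g}.$$

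Set $\lambda(\zeta):=\lambda(0)=1/3$ for $\zeta<0$, and let $P_\lambda(w):=1+w+\lambda w^2$.

**Lemma 4 (Properties of $G$).** *The function $G$ is convex and nondecreasing on $\mathbb R$. For $\zeta>0$:*

- *(a) $G'=gG$, $\ \frac12\le G'\le1$ and $2g+\kappa\zeta=1$.*
- *(b) $G\le1+\zeta$, $\ \frac1{2(1+\zeta)}\le g\le\frac12$, $\ g\zeta\le2$ and $0\le\mu\le g$.*
- *(c) $\frac13\le\lambda\le\frac12$, and $\lambda$ is a uniformly continuous function of $\log G\in[0,\infty)$.*
- *(d) For every real $w$, $\ 2g\,P_\lambda(\zeta-w)\ge G\,\exp(\mu\zeta-2gw-\mu w^2)$.*

**Interpretation.** Part (d) is a dual form of the known bound on relative entropy in terms of means and variances. Its proof uses the integral representation found in [8]. The same function $G$ underlies the thermodynamic uncertainty relation of [9].

**Lemma 5 (Edge inequality).** *For each $\eta\in(0,1)$ there is a $k_0$ with the following property. Let $k\ge k_0$, $\zeta\in(0,k]$, $\zeta'\in\mathbb R$ and $\rho>0$. Evaluate $G,g,\mu,\lambda$ at $\zeta$, put $\lambda'=\lambda(\zeta')$, and define*

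$$w=k(1-\rho),\qquad w'=\frac{k-1}{k}\cdot\frac{\zeta-w}{\rho},\qquad\beta=\frac{\rho\,G(\zeta')}{G},\qquad H=\frac{2g\rho\,P_{\lambda'}(w')}{G},$$

$$\sigma=(k-1)(\beta-1),\qquad\tau=\mu\zeta-\frac{2gw}{\rho}-(\mu+\eta g)\frac{w^2}{\rho}.$$

*Then $\beta^{k-1}H\ge(1-\eta)(1+\sigma+\tau)$.*

**Interpretation.** When the two ends of an edge have similar ratios, this reduces to Lemma 4(d). The extra term $\eta gw^2/\rho$ pays for the other edges, so no regularity of the graph is needed.

## Appendix B: Proofs

**Proof of Lemma 1.** Given $y$, the law of $x$ is $S_{xy}a_{k-1}(x)/a_k(y)$. Thus $\mathbb E[1/\xi\mid y]=a_{k+2}(y)/a_k(y)=1/r_k(y)$, which is the first identity in (a). The second is the definition of $n_k$. The third follows from $d^2/\xi=r_k(y)\,d/\xi-d$. Similarly $\mathbb E[r_{k-3}(x)\mid y]=r_{k-2}(y)$, which gives (b).

Given $x$, the law of $y$ is $S_{xy}a_k(y)/a_{k+1}(x)$. Hence $\mathbb E[r_{k-2}(y)\mid x]=\xi$. With the definition of $n_{k-1}$, this gives (c). Both sides of (d) equal $\sum_{x,y}\pi_k\,\xi f$. ∎

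**Proof of Lemma 2.** By Lemma 1(a), Jensen's inequality and Lemma 1(d),

$$\sum a_k^2(r_k+n_k)^k\le\sum_ya_k(y)^2\,\mathbb E[\xi^k\mid y]=\sum a_{k-1}^2r_{k-1}^{k-1}.$$

For $k=1$ the right side is $\|u\|^2=1$. The rest follows by induction, since $n_{k-1}\ge0$. ∎

**Proof of Lemma 3.** Let a bar denote the mean under the probability vector $va_t/m_t$. Then

$$\overline{r_t}\ \ge\ 1\big/\,\overline{(1/r_t)}=\frac{m_t}{m_{t+2}},\qquad\overline{r_{t-2}}=\frac{m_{t-2}}{m_t}.$$

So $\overline{z_t}/\overline{r_t}\ge1-\Delta_t$. Put $Z=r_tF(tz_t/r_t)$. Jensen's inequality, with weights proportional to $va_tr_t$, gives

$$\overline Z\ge\overline{r_t}\,F\big(t\,\overline{z_t}/\overline{r_t}\big)\ge\frac{m_t}{m_{t+2}}F\big(t(1-\Delta_t)\big).$$

Hölder's inequality applied to $va_tZ=(va_t)^{1-2/t}(v^2)^{1/t}(a_t^2Z^t)^{1/t}$ gives $\overline Z\le m_t^{-2/t}(\sum a_t^2Z^t)^{1/t}$. Combining the two bounds proves the lemma. ∎

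**Proof of Theorem 1.** Let $M_k:=\sum a_k^2(z_k+n_k/2)_+^k$. Lemma 2 gives $M_2\le1$. We show that $M_k\le\frac4kM_{k-1}$ for $k\ge3$.

Write $z=z_{k-1}(x)$. By convexity,

$$(z+n_{k-1}/2)_+^{k-1}\ge z_+^{k-1}+\tfrac{k-1}2z_+^{k-2}n_{k-1}.$$

Lemma 1(c,d) therefore gives $M_{k-1}\ge\sum_ya_k(y)^2\,\mathbb E[f\mid y]$, where

$$f:=\xi z_+^{k-1}+\tfrac{k-1}2z_+^{k-2}d'^2\ge0.$$

Fix $y$ with $\hat z:=z_k+n_k/2>0$. Put $\tilde z:=z-d^2/(2\xi)$, so that $\mathbb E[\tilde z\mid y]=\hat z$ by Lemma 1(a,b).

The AM–GM inequality gives $(p+q)^j\ge2jp^{j-1}q$ for $p,q\ge0$ and $j\ge2$. Hence $\frac12\xi z_+^{k-1}\ge\frac{k-1}2\tilde z_+^{k-2}d^2$. Also $\frac12\xi z_+^{k-1}\ge\frac12z_+^k$, because $z\le\xi$. By (4), $d^2+d'^2\ge z_k^2/2$. Together these give

$$f\ge\tfrac{k-1}4z_k^2\,\tilde z_+^{k-2}+\tfrac12z_+^k.$$

By Jensen's inequality,

$$\begin{aligned}\mathbb E[f\mid y]&\ge\tfrac{k-1}4(\hat z-n_k/2)^2\hat z^{k-2}+\tfrac12(\hat z+n_k/2)^k\\&\ge\tfrac{k-1}4(\hat z^k-n_k\hat z^{k-1})+\tfrac12\hat z^k+\tfrac k4n_k\hat z^{k-1}\ \ge\ \tfrac k4\hat z^k.\end{aligned}$$

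This proves the recursion, so $M_t\le4^t/t!\le(4e/t)^t$. Lemma 3 with $F(\zeta)=\zeta_+$ now gives $t(1-\Delta_t)\le\Gamma_t\,tM_t^{1/t}\le4e\,\Gamma_t$. ∎

**Proof of Lemma 4.** All integrals are over $s\in[0,1]$. Let $\zeta=4\sinh^2\theta$ and $q=\theta/(\sinh\theta\cosh\theta)\in(0,1)$. Then $D=\cosh^2\theta-(2s-1)^2\sinh^2\theta$, so $\int D^{-1}=q$. By the symmetry $s\leftrightarrow1-s$,

$$\log G=\frac{\zeta q}2=\int\frac{s\zeta}{D},\qquad\frac{G'}G=g=\frac12\int D^{-2}.$$

Differentiating $2\theta\tanh\theta$ also gives $g=(1+q)/(4\cosh^2\theta)$, and then

$$\frac{d}{d\theta}\log G'=\frac{2q^2\sinh^2\theta+1-q}{(1+q)\sinh\theta\cosh\theta}>0.$$

So $G'$ increases from $1/2$, and its limit is $1$ because $G(\zeta)\sim\zeta$. In particular $G$ is convex on $\mathbb R$. Integrating $\partial_s(s/D)=(1+s^2\zeta)/D^2$ gives $2g+\kappa\zeta=1$. This proves (a). Part (b) follows from $1+\zeta/2\le G\le1+\zeta$, $\ g=G'/G$ and $D\ge1$.

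For (c), note that $\frac12-\lambda=\mu/(2g)$ is the mean of $s(1-s)$ under the density proportional to $D^{-2}$. This density decreases with $s(1-s)$, so the mean is at most $\int s(1-s)=1/6$. Moreover $\mu\le\zeta^{-1}\int D^{-1}=o(g)$ as $\zeta\to\infty$. Thus $\lambda$ is a continuous function of $\log G$ with a limit at infinity, and is uniformly continuous.

For (d), take $L>0$ and a continuous function $\phi(s)$. Completing the square gives

$$L-1-\log L=\int\frac{s(1-L)^2}{sL+1-s}\ \ge\ \int s\big[2(1-L)\phi-(sL+1-s)\phi^2\big].$$

With $1/L=\int(1+s\phi)^2$, this becomes

$$\log\int(1+s\phi)^2\ \ge\ \int s\big[2\phi-(1-s)\phi^2\big].$$

Choose $\phi=(s\zeta-w)/D$. Then $1+s\phi=(1+s(\zeta-w))/D$, so the left side is $\log(2gP_\lambda(\zeta-w))$.

On the right, the coefficient of $w^2$ is $-\mu$. The coefficient of $w$ is $\int[-2s/D+2s(D-1)/D^2]=-2g$. Since $s^2\zeta=s\zeta-(D-1)$, the constant term is

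$$\int s^2\zeta\,(D^{-1}+D^{-2})=\log G+g\zeta-1+2g=\log G+\mu\zeta.$$

This proves (d). ∎

**Proof of Lemma 5.** We may assume $1+\sigma+\tau>0$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. By Lemma 4(c), $P_\lambda(x)\asymp P_{\lambda'}(x)\asymp1+x^2$. If $\sigma\ge0$ and $k\ge6$, the binomial theorem gives $\beta^{k-1}\ge(\sigma/5)^5$.

Put $\omega:=gw^2/\rho$. Since $g\ge1/(4k)$,

$$\rho+\rho^{-1}-2=\frac{\omega}{gk^2}\le\frac{4\omega}k.\tag{5}$$

We first choose a large $K=K(\eta)\ge1$, and then a large $k_0\ge2\sqrt K$.

*Case 1: $\omega>K$.* Here $|w|\ge\sqrt K$, since otherwise $\rho\ge1/2$ and $\omega\le w^2<K$. For large $K$ it follows that

$$\tau\le2+2\omega/\sqrt K-\eta\omega\le-1-\eta\omega/2.$$

Hence $\sigma>\eta\omega/2$ and $1+\sigma+\tau\le\sigma$.

By (5), $\max(\rho,\rho^{-1})\lesssim\omega$. Also $2g/G\ge(1+\zeta)^{-2}$. Therefore

$$H\gtrsim\frac{1+(\zeta-w)^2}{\omega\,(1+\zeta)^2}.$$

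If $w\le\zeta/2$, this gives $H\gtrsim1/\omega$. If $w>\zeta/2$, then $\rho<1$ and $\omega\ge\zeta^2/(8(1+\zeta))$, so $1+\zeta\lesssim\omega$. In both cases $H\gtrsim\omega^{-3}$. Thus

$$\beta^{k-1}H\gtrsim\sigma^5\omega^{-3}\gtrsim\eta^4K\sigma.$$

For large $K$, the left side therefore exceeds $\sigma$, as required.

*Case 2: $\omega\le K$.* Now $K$ is fixed and $k\to\infty$. All estimates are uniform in $\zeta,\zeta',\rho$.

By (5), $\rho=1+o(1)$. So $gw^2$, $g|w|$, $\mu w^2$ and $\tau$ are bounded, and

$$\tau\le\mu\zeta-2gw-\mu w^2+o(1).$$

Since $w'=(1+o(1))(\zeta-w)$, we have $P_\lambda(w')=(1+o(1))P_\lambda(\zeta-w)$. Lemma 4(d) gives

$$H\ge(1-o(1))\,e^{\tau}\,\frac{P_{\lambda'}(w')}{P_\lambda(w')}.\tag{6}$$

In particular $H$ is bounded away from zero. If $\sigma>k^{1/3}$, then $\beta^{k-1}H\ge(\sigma/5)^5H\ge1+\sigma+\tau$ for large $k$.

Otherwise $-O(1)\le\sigma\le k^{1/3}$, so $\beta=1+o(1)$ and $\beta^{k-1}=e^{\sigma+o(1)}$. Then $\log G(\zeta')-\log G(\zeta)=o(1)$, and $\lambda'=\lambda+o(1)$ by Lemma 4(c). The ratio in (6) is thus $1+o(1)$. For large $k$,

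$$\beta^{k-1}H\ge(1-\eta)e^{\sigma+\tau}\ge(1-\eta)(1+\sigma+\tau).\qquad∎$$

**Proof of Theorem 2.** *The potential.* For $k\ge2$, put $\zeta_k:=kz_k/r_k\le k$ and $\nu_k:=k^2n_k/r_k$. Define

$$\Phi_k:=\big(r_kG(\zeta_k)\big)^k\big(1+\lambda(\zeta_k)\nu_k\big),\qquad N_k:=\sum a_k^2\,\Phi_k.$$

By Lemma 3 with $F=G$, inequality (3) follows once we show $N_t\le e^{o(t)}$ uniformly.

Since $1+\lambda\nu_k\le k(1+n_k/r_k)^k$, we have $\Phi_k\le kG(\zeta_k)^k(r_k+n_k)^k$. By Lemma 2, $N_k\le k(k+1)^k$, and the nodes with $\zeta_k\le0$ contribute at most $k$ to $N_k$.

*One step.* Fix $\eta\in(0,1/6)$, and let $k$ be large in terms of $\eta$. On an edge $(x,y)$, put $\zeta'=\zeta_{k-1}(x)$, $\lambda'=\lambda(\zeta')$ and $w'=(k-1)d'/\xi$. Lemma 1(c) gives $\mathbb E[P_{\lambda'}(w')\mid x]=1+\lambda'\nu_{k-1}(x)$. By Lemma 1(d),

$$N_{k-1}=\sum_ya_k(y)^2\,T(y),\qquad T(y):=\mathbb E\big[\xi^kG(\zeta')^{k-1}P_{\lambda'}(w')\bigm|y\big]\ge0.$$

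Fix $y$ with $\zeta:=\zeta_k(y)>0$. Write $r=r_k(y)$, $\nu=\nu_k(y)$ and $\rho=\xi/r$, and adopt the notation of Lemma 5. By (4), the two definitions of $w'$ agree. All expectations below are conditional on $y$. We have

$$T(y)=\frac{(rG)^k}{2g}\,\mathbb E[\beta^{k-1}H],\qquad\Phi_k(y)=\frac{(rG)^k}{2g}\,(2g+\kappa\nu).\tag{7}$$

Lemma 1(a,b) gives

$$\mathbb E\frac w\rho=0,\qquad\mathbb E\frac{w^2}\rho=\nu,\qquad\mathbb E\rho=1+\frac\nu{k^2},\qquad\mathbb E[\rho\zeta']=(k-1)\Big(\frac\zeta k+\frac\nu{k^2}\Big).$$

Thus $\mathbb E\tau=\mu\zeta-(\mu+\eta g)\nu$. Convexity of $G$ gives $\beta\ge\rho\,(1+g(\zeta'-\zeta))$, so

$$\mathbb E\beta-1\ge\frac gk\Big[\nu-\zeta+\frac\nu k\Big(\frac1g-\zeta-1\Big)\Big].$$

Since $G'\le1$ and $G(k)\sim k$, for large $k$ we have

$$1/g-\zeta-1\ \ge\ G(\zeta)-\zeta-1\ \ge\ G(k)-k-1\ \ge\ -\eta k.$$

If also $k\ge1/\eta$, then $\mathbb E\sigma\ge g[(1-2\eta)\nu-\zeta]$. Using $g-\mu=\kappa$, $\ 1-\kappa\zeta=2g$ and $g\le3\kappa/2$, we obtain

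$$\mathbb E[1+\sigma+\tau]\ge2g+\kappa\nu-3\eta g\nu\ge(1-5\eta)(2g+\kappa\nu).$$

Lemma 5 and (7) now give $T(y)\ge(1-6\eta)\Phi_k(y)$.

*Iteration.* Summing over $y$, we find a $k_1=k_1(\eta)$ such that

$$N_k\le(1-6\eta)^{-1}N_{k-1}+k\qquad(k>k_1).$$

Hence $N_t\le(1-6\eta)^{-t}\big(k_1(k_1+1)^{k_1}+t^2\big)$ for $t\ge k_1$. Since $\eta$ is arbitrary, this proves (3).

*Sharpness.* For the examples (2),

$$\Gamma_t=\frac{(t+1)(t+2)}{(b+1)(t-b+1)}\binom tb^{-2/t},\qquad t(1-\Delta_t)=\frac{t(t^2-1)-(4t+2)\,b(t-b)}{(t-1)(b+1)(t-b+1)}.$$

By passing to subsequences, it suffices to treat $b/t\to p\in[0,1/2]$. If $p=0$, both expressions are asymptotic to $t/(b+1)\to\infty$, and we use $G(\zeta)\sim\zeta$. If $p>0$, write $p=(1-\tanh\theta)/2$. Stirling's formula gives

$$\Gamma_t\to\Big(\frac{1-p}p\Big)^{1-2p}=e^{2\theta\tanh\theta},\qquad t(1-\Delta_t)\to\frac1{p(1-p)}-4=4\sinh^2\theta.$$

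This proves the second assertion. For the third, the lower bound is (3). The upper bound follows from these examples by letting $4\sinh^2\theta$ decrease to $\zeta$. ∎

**Proof of Corollary 1.** If $\Delta_t<\delta$, then (3) gives $\Gamma_t\ge(1-o(1))G((1-\delta)t)=(1-\delta-o(1))t$.

For the converse, choose $p\in(2\epsilon,\delta)$. On the integers, let $u$ be the point mass at $0$. Let $v$ be proportional to the vector with entry $1-p$ at $t$ and entry $p/t$ at $t-2$. Up to a common factor tending to $1/(1-p)$,

$$m_{t-2}=p/t,\qquad m_t=1,\qquad m_{t+2}\sim(1-p/2)\,t.$$

So $\Delta_t\to p(1-p/2)<\delta$, while $\Gamma_t/t\to1-p/2<1-\epsilon$. ∎

**Proof of Corollary 2.** All indices have the parity of $t$. Put $Y_j:=j\log\Gamma_j\ge0$. Wherever the counts are positive,

$$Y_{j-2}=Y_j-j\log\Delta_j,\qquad\frac{\log m_{j+2}}{j+2}-\frac{\log m_j}j=\frac{Y_j}{j(j+2)}.\tag{8}$$

Let $\psi$ be the inverse of $\log G$ on $[0,\infty)$. It is increasing and locally Lipschitz by Lemma 4. As long as $Y_j/j$ stays bounded, (3) gives $j(1-\Delta_j)\le\psi(Y_j/j)+o(1)$. Hence $m_{j-2}>0$ and

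$$Y_{j-2}\le Y_j+\psi(Y_j/j)+o(1).$$

The right side is increasing in $Y_j$. After division by $t$, it is an Euler step of length $-2/t$, with error $o(1/t)$, for the equation $U'(x)=-\frac12\psi(U(x)/x)$. This equation has the solutions

$$U_c(x)=2c\operatorname{artanh}(c/x),\qquad x>c,$$

and $Y_t/t\to U_c(1)$.

By induction, $Y_j/t$ lies below the perturbed Euler iterates. These stay bounded and converge to $U_c$ on compact subsets of $(c,1]$. Therefore $Y_j/t\le U_c(j/t)+o(1)$, uniformly for $j/t$ in such a subset.

For $j/t$ in a compact subset of $[1,\infty)$, we claim that $Y_j/t\ge U_c(j/t)-o(1)$. This is trivial if $c=0$. Otherwise, a failure would give a fixed $c'<c$ and a subsequence with $Y_j/t\le U_{c'}(j/t)$. Running the previous argument from $j$ down to $t$ would give $Y_t/t\le U_{c'}(1)+o(1)$, a contradiction.

Summing the second identity in (8) between $t$ and $\ell$ now gives, in either direction,

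$$\frac{\log m_\ell}\ell-\frac{\log m_t}t\ \ge\ \int_1^\alpha\frac{U_c(x)}{2x^2}\,dx-o(1)=I(c)-I(c/\alpha)-o(1).$$

Finally, take the examples (2) with $(t-2b)/t\to c$. For $\alpha>c$, Stirling's formula gives $m_\ell^{1/\ell}\to2e^{-I(c/\alpha)}$, so the bound is attained. For $\alpha<c$, the target is eventually more than $\ell$ steps away, so $m_\ell=0$. ∎
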